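# Back to Expectations: What Stochastic Dominance Selects in Discounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dominance has been proposed as an optimality criterion for risk-averse reinforcement learning, because it compares entire return distributions without fixing a utility function. The proposal raises two basic questions: **i)** which stationary policies are non-dominated, and **ii)** how much expected return must be given up to dominate a given policy.

We answer both for finite discounted Markov decision processes. Under a mild condition on the randomness of its rewards, a stationary policy is non-dominated in order $k$ among all policies if and only if it lexicographically optimizes the first $k$ signed moments of the return. In particular, a stationary policy that gives up any expected return for safety is strictly dominated in the first order. Moreover, every ergodic stationary policy with positive asymptotic variance is dominated, exactly and in the first order, by a policy whose expected return is within a constant of optimal. The constant does not depend on the discount factor $\gamma$. A risk premium of order $1/(1-\gamma)$ can thus be recovered up to $O(1)$ without raising the probability of falling below any threshold.

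## 1 Introduction

Risk-averse reinforcement learning (RL) gives up some expected return in exchange for a safer return distribution. Many of its methods produce a stationary policy.

- *Nested risk measures* replace the expectation in the Bellman equation by a risk measure (Ruszczyński, 2010).
- *Distributional methods* select actions by a risk-averse comparison of learned return distributions (Dabney et al., 2018; Martin et al., 2020).
- *Policy gradient methods* train a map from states to actions on a risk-sensitive objective (Tamar et al., 2015).

The premium is justified only if the same safety cannot be had for less. Stochastic dominance (SD) makes this requirement precise.

### 1.1 Optimality under stochastic dominance

Cen et al. (2024) propose to learn a model that is maximal in the SD order, with discounted RL as a main application. Their motivation is that a scalar objective imposes preferences that SD does not. Their algorithm repeatedly replaces the current model by one that dominates it on a chosen interval. Under a concavity assumption, it reaches an approximate form of maximality within the model class.

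**Challenges.** That analysis does not say which policies are maximal, or how far dominating improvements can go. Two difficulties arise.

- SD imposes a continuum of constraints, including constraints in the extreme tails, and it does not decompose over states.
- The usual policy improvement step raises the mean but may worsen the tails. Cen et al. note the absence of an improvement scheme for SD.

We therefore ask:

> *Which stationary policies are optimal under stochastic dominance, and by how much can the others be improved?*

### 1.2 Our contribution

- **A characterization (Theorem 1).** Under a condition that covers both noisy and discrete rewards, $k$-th order non-dominance of a stationary policy is equivalent to lexicographic optimality of $k$ moments. It can therefore be tested exactly by solving $k$ ordinary Markov decision processes (MDPs).
- **A constant price of dominance (Theorem 2).** Exact first-order dominance over an ergodic stationary policy with positive asymptotic variance costs $O(1)$ in expected return, uniformly in $\gamma$. This order is optimal.
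- **The role of the assumptions.** Without the condition of Theorem 1, non-dominance is undecidable (Proposition 2). Without positive variance, irreducibility or stationarity, the price can be of order $1/(1-\gamma)$ (Section 4).

Competing policies may use memory and randomization, as in the usual definition of optimality for MDPs. All results concern a known model.

Section 2 gives the definitions, Section 3 the results, and Section 4 examples. The proofs are in the appendices.

**Notation.** We write $H=1/(1-\gamma)$, $Z_t=\sum_{i<t}\gamma^ir_i$, $S_t=\sum_{i<t}r_i$ and $(x)_+=\max(x,0)$.

### 1.3 Related works

**Dominance constraints.** Dentcheva and Ruszczyński (2003) and Dai et al. (2023) optimize subject to dominating a benchmark. Haskell and Jain (2013) do so in MDPs, constraining the distribution of a one-step reward under the occupation measure. We constrain the total return. Bruyère et al. (2017) combine a high expected mean payoff with a worst-case guarantee by falling back on a safe strategy. We use a similar device, also familiar from portfolio insurance (Black and Perold, 1992), but must protect every quantile.

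**Moments and utilities in MDPs.** Jaquette (1973) introduced moment optimality and its computation. Fishburn (1980) related SD to moments. Together these give the easy direction of Theorem 1. For exponential utility, optimal policies are eventually risk-neutral (Jaquette, 1976; Chung and Sobel, 1987; Bäuerle et al., 2026). Other utilities generally require a larger state (Bäuerle and Rieder, 2014; Marthe et al., 2023). These results treat one utility at a time. The new direction of Theorem 1 gives a single improvement for all utilities.

**Background risk.** The closest idea is that suitable independent noise turns a higher mean into first-order dominance (Tarsney, 2018; Pomatto et al., 2020; Mu et al., 2021). Guan et al. (2026) treat higher orders. Our Lemma 1 is a truncated version of the Laplace-noise argument of Mu et al. Such noise must in general be unbounded, whereas discounted returns are bounded. Removing the truncation error is the main task here. Dybvig (1988) and Rabin and Weizsäcker (2009) give other settings in which natural decision rules are dominated.

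## 2 Stochastic Dominance in Discounted MDPs

An MDP has finite state and action sets $\mathcal S,\mathcal A$, an initial state $o$, and a kernel $P(dr,s'\mid s,a)$ with rewards in $[0,1]$. A *policy* $\sigma$ may depend on the history and on private randomness. A *stationary policy* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. Let $X_\sigma(s)=\sum_t\gamma^tr_t$ be the return from $s$. Put $X_\sigma=X_\sigma(o)$ and $V^\star(s)=\max_\sigma\mathbb EX_\sigma(s)$.

**Stochastic dominance.** Let $F^1_X(\eta)=\mathbb P(X\le\eta)$ and
$$F_X^{k+1}(\eta)=\int_{-\infty}^\eta F^k_X=\frac1{k!}\,\mathbb E(\eta-X)_+^k .$$
We write $X\succeq_kY$ if $F^k_X\le F^k_Y$ on all of $\mathbb R$. This implies $X\succeq_{k+1}Y$. A policy $\pi$ is *$k$-non-dominated* if every policy $\sigma$ with $X_\sigma\succeq_kX_\pi$ has the same return distribution as $\pi$.

**Margins.** The *margin* of $\sigma$ over $\pi$ is $G_\sigma=F^k_{X_\pi}-F^k_{X_\sigma}$, so dominance means $G_\sigma\ge0$. Drawing a policy at random averages the margins. Suppose that we follow a stationary $\pi$ until a randomized stopping time $\tau$, and then start a policy whose margin from the current state is $G$. The overall margin is
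$$\eta\mapsto\mathbb E_\pi\Big[\gamma^{\tau(k-1)}\,G\Big(\frac{\eta-Z_\tau}{\gamma^\tau}\Big);\ \tau<\infty\Big].\tag{1}$$

**Moment optimality.** Let $M_j(\sigma)=(-1)^{j-1}\mathbb EX_\sigma^j$. A policy is *$k$-moment optimal* if it maximizes $(M_1,\dots,M_k)$ lexicographically over all policies. For $k=2$, this means maximal mean and then minimal variance. The following is essentially due to Jaquette (1973) and Fishburn (1980).

**Proposition 1.** *Every $k$-moment optimal policy is $k$-non-dominated. A policy is $k$-moment optimal if and only if it almost surely uses only actions in the sets $\mathcal A_k(s)$ computed by Algorithm 1 below.*

## 3 Policy Improvement under Stochastic Dominance

### 3.1 From better moments to dominance

Suppose that $\sigma$ has a higher mean than $\pi$. Its first-order margin has positive integral but may change sign. By (1), switching to $\sigma$ at time $t$, with a probability that depends on $Z_t$, convolves a rescaled margin with a weight of our choice. A slowly decaying two-sided exponential weight would make the result positive everywhere.

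Since $Z_t$ is bounded, the weight must be truncated, and this leaves a small violation. Discounting offers the same switch later at a smaller scale. We use later switches to cover the violation, still later ones to cover theirs, and so on. The resulting infinite mixture has no violation.

### 3.2 Theoretical analysis

The construction needs some randomness in the accumulated reward.

**Assumption 1.** For some $\ell\ge1$, the measure $\nu=\mathbb P_\pi(s_\ell=o,\ Z_\ell\in\cdot)$ satisfies one of the following.

- (a) It has a nonzero absolutely continuous part.
- (b) Its support has at least two points, and $\gamma^{-2\ell}$ is less than $2$ and is not a Pisot number.

Case (a) covers arbitrarily small continuous reward noise at any discount. Case (b) asks for two loops of equal length with different discounted rewards. Pisot numbers are algebraic integers, and the smallest is $1.3247\ldots$ (Siegel, 1944). The condition on $\gamma$ therefore holds if $\gamma^\ell\ge7/8$, or if $\gamma$ is rational and $\gamma^\ell>1/\sqrt2$. For $\gamma=0.99$, it allows loops of length up to $34$.

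**Theorem 1.** *Let $\pi$ be a stationary policy satisfying Assumption 1, and let $k\ge1$. Then $\pi$ is $k$-non-dominated if and only if it is $k$-moment optimal.*

The next result gives the size of the available improvement.

**Assumption 2.** The state chain of $\pi$ is irreducible and aperiodic on $\mathcal S$, and $\lim_n\operatorname{Var}_\pi(S_n)/n>0$.

The variance condition holds as soon as two loops of equal length can have different total rewards.

**Theorem 2.** *Let $\pi$ be a stationary policy satisfying Assumption 2. There is a constant $C$, depending only on $P$ and $\pi$, such that for every $\gamma\in(0,1)$ some policy $\sigma$ satisfies*
$$X_\sigma\succeq_1X_\pi\qquad\text{and}\qquad\mathbb EX_\sigma\ge V^\star(o)-C .$$

We comment on the meaning of these results.

- Under Assumption 1, SD allows a stationary policy to be risk-averse only in breaking ties between optimal means. A stationary policy with a suboptimal mean maximizes no strictly increasing utility, whether or not that utility is smooth or concave.
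- Although SD is a partial order, its maximal stationary policies under Assumption 1 are exactly those selected by one lexicographic objective. That objective excludes none of them. The two RL experiments of Cen et al. have tied or nearly tied means, which is where Theorem 1 leaves room for risk aversion.
- The policy in Theorem 2 is at least as good as $\pi$ for every quantile, every CVaR level, every increasing utility and the worst case. With a fixed tolerance for violations, a version of the theorem would follow from the law of large numbers. Such a version would not protect the tails for which the premium is paid.
- If $o$ is transient, Theorem 1 still applies from any reachable state that satisfies Assumption 1. By (1), a non-dominated policy must be moment optimal from that state.

### 3.3 Computation

**Algorithm 1 (moment recursion, after Jaquette).** Set $\mathcal A_0(s)=\mathcal A$ and $m_0\equiv1$. For $j=1,\dots,k$:

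1. Solve the MDP with action sets $\mathcal A_{j-1}(s)$, discount $\gamma^j$ and reward
$$R_j(s,a)=(-1)^{j-1}\,\mathbb E\Big[\sum_{i=0}^{j-1}\binom ji r^{j-i}\gamma^im_i(s')\ \Big|\ s,a\Big].$$
2. Let $v_j$ be its optimal value and $\mathcal A_j(s)$ its optimal actions. Set $m_j=(-1)^{j-1}v_j$.

Under Assumption 1, $\pi$ is thus $k$-non-dominated exactly when it uses only $\mathcal A_k(s)$ at each state $s$ that it reaches. For fixed $k$ and rational data, this is a polynomial-time test. Without the assumption there is no test.

**Proposition 2.** *Fix $k\ge1$ and a rational $\gamma\in(0,1)$. It is undecidable whether a given stationary policy in a finite MDP with rational data is $k$-non-dominated. This holds even for instances that satisfy Assumption 1(b) except for its condition on $\gamma$.*

## 4 Examples

Take one state and two actions. The safe action pays $0.3$ or $0.5$, and the risky action pays $0$ or $1$, with equal probabilities. The always-safe policy $\pi$ is worst-case optimal and pays a premium of $0.1H$. By Theorem 1, it is strictly dominated in the first order for every $\gamma\ge7/8$. By Theorem 2, all but $O(1)$ of its premium can be recovered.

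**The price does not vanish.** A policy that may start with the risky action has positive probability of a return below $0.3H=\min X_\pi$. Every dominating policy therefore starts safely and loses at least $0.1$.

**Variance is needed.** Let the safe action pay $0.4$ surely. Any use of the risky action can then lead to a return below $0.4H$. So $\pi$ is non-dominated and the price is $0.1H$.

**Irreducibility is needed.** In the original example, let the risky action lead with probability $0.01$ to a second state. That state pays $0$ and is left with probability $1/2$ per step. A dominating policy can first take the risk at time $t$ only if $Z_t+1\ge0.3H$. This forces $1-\gamma^t\ge0.6-2/H$, so the price is of order $H$.

**Stationarity is needed.** For $a>0$, we have $\mathbb Ee^{-aX}=a^k\int e^{-a\eta}F_X^k(\eta)\,d\eta$. A minimizer of $\mathbb Ee^{-aX}$ is therefore non-dominated in every order. In the original example, for a large constant $a$, it plays safely at least while $\gamma^t\ge1/2$. This time-dependent policy pays a premium of order $H$ that cannot be recovered.

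## 5 Conclusion

For stationary policies with enough randomness, optimality under stochastic dominance reduces to optimality in expectation, refined by higher moments. For ergodic ones, almost all of the risk premium can be recovered without worsening any quantile. A method that trades mean for safety and aims at non-dominance must therefore use a clock or a memory.

Our constants are not optimized and are likely to be large. Their sharp dependence on the mixing time and the variance remains open, as does a version of Theorem 2 for an unknown model.

## References

- Akiyama, S. and Komornik, V. (2013). Discrete spectra and Pisot numbers. *J. Number Theory* 133.
- Bäuerle, N., Pitera, M. and Stettner, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.
- Bäuerle, N. and Rieder, U. (2014). More risk-sensitive Markov decision processes. *Math. Oper. Res.* 39.
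- Black, F. and Perold, A. (1992). Theory of constant proportion portfolio insurance. *J. Econ. Dyn. Control* 16.
- Bruyère, V., Filiot, E., Randour, M. and Raskin, J.-F. (2017). Meet your expectations with guarantees. *Inform. Comput.* 254.
- Cen, S., Mei, J., Dai, H., Schuurmans, D., Chi, Y. and Dai, B. (2024). Beyond expectations: Learning with stochastic dominance made practical. arXiv:2402.02698.
- Chung, K.-J. and Sobel, M. (1987). Discounted MDP's: Distribution functions and exponential utility maximization. *SIAM J. Control Optim.* 25.
- Dabney, W., Ostrovski, G., Silver, D. and Munos, R. (2018). Implicit quantile networks for distributional reinforcement learning. *ICML*.
- Dai, H. et al. (2023). Learning to optimize with stochastic dominance constraints. *AISTATS*.
- Dentcheva, D. and Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM J. Optim.* 14.
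- Dybvig, P. (1988). Inefficient dynamic portfolio strategies. *Rev. Financ. Stud.* 1.
- Erdős, P. and Komornik, V. (1998). Developments in non-integer bases. *Acta Math. Hungar.* 79.
- Feng, D.-J. (2016). On the topology of polynomials with bounded integer coefficients. *J. Eur. Math. Soc.* 18.
- Fishburn, P. (1980). Stochastic dominance and moments of distributions. *Math. Oper. Res.* 5.
- Gimbert, H. and Oualhadj, Y. (2010). Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*.
- Guan, M., Zou, Z. and Hu, T. (2026). Moment inequalities for higher-order (inverse) stochastic dominance. arXiv:2601.03541.
- Haskell, W. and Jain, R. (2013). Stochastic dominance-constrained Markov decision processes. *SIAM J. Control Optim.* 51.
- Jaquette, S. (1973). Markov decision processes with a new optimality criterion: Discrete time. *Ann. Statist.* 1.
- Jaquette, S. (1976). A utility criterion for Markov decision processes. *Management Sci.* 23.
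- Marthe, A., Garivier, A. and Vernade, C. (2023). Beyond average return in Markov decision processes. *NeurIPS*.
- Martin, J., Lyskawinski, M., Li, X. and Englot, B. (2020). Stochastically dominant distributional reinforcement learning. *ICML*.
- Meyn, S. and Tweedie, R. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge.
- Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). Background risk and small-stakes risk aversion. arXiv:2010.08033.
- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. *J. Polit. Econ.* 128.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Rabin, M. and Weizsäcker, G. (2009). Narrow bracketing and dominated choices. *Amer. Econ. Rev.* 99.
- Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125.
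- Siegel, C. L. (1944). Algebraic integers whose conjugates lie in the unit circle. *Duke Math. J.* 11.
- Tamar, A., Glassner, Y. and Mannor, S. (2015). Optimizing the CVaR via sampling. *AAAI*.
- Tarsney, C. (2018). Exceeding expectations: Stochastic dominance as a general decision theory. Preprint.

## A Proof of Proposition 1

For any two policies and $\eta\ge H$, the binomial theorem gives
$$\int_{-\infty}^\eta G_\sigma=\frac1{k!}\sum_{j=1}^k\binom kj\eta^{k-j}\big(M_j(\sigma)-M_j(\pi)\big).\tag{2}$$
If $G_\sigma\ge0$ and the laws differ, the left side is positive for large $\eta$. The first nonzero difference $M_j(\sigma)-M_j(\pi)$ is then positive, so $\pi$ is not $k$-moment optimal.

For the second claim, we use induction on $j$, for all initial states at once. The hypothesis is that the $(j-1)$-moment optimal policies are those using only $\mathcal A_{j-1}$, and that their moments are $m_1,\dots,m_{j-1}$. Continuations of such a policy also use only $\mathcal A_{j-1}$. Expanding $(r_0+\gamma X')^j$, where $X'$ is the continuation return, and iterating gives
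$$M_j(\sigma)=\mathbb E_\sigma\sum_t\gamma^{jt}R_j(s_t,a_t).$$
This is at most $v_j$, with equality exactly when $\sigma$ almost surely uses only $\mathcal A_j$. ∎

## B Proof of Theorem 1

We use three lemmas. The first two are also used for Theorem 2.

**Lemma 1.** *Let $g:\mathbb R\to[-M,M]$ vanish outside $[-R,R]$, where $R\ge1$ is an integer. Suppose that $\sum_{i\in\mathbb Z}g(y-i)\ge2$ for all $y$. There are $\kappa\in(0,1]$ and $K$, depending only on $M$ and $R$, such that for all integers $L\ge1$ and all $y$,*
$$\sum_{|i|\le L}e^{-\kappa|i|}g(y-i)\ \ge\ \big(e^{-\kappa|y|}-Ke^{-\kappa L}\big)\,\mathbf 1\{|y|\le L+R\}.$$

*Proof.* Only the terms with $|i-y|\le R$ can be nonzero, and there are at most $2R+1$ of them. Choose $\kappa$ with $(2R+1)M(e^{\kappa R}-1)\le1$.

If $|y|\le L-R$, all these terms are present. Replacing their weights by $e^{-\kappa|y|}$ changes the sum by at most $e^{-\kappa|y|}$, so the sum is at least $e^{-\kappa|y|}$.

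If $L-R<|y|\le L+R$, these weights and $e^{-\kappa|y|}$ are at most $e^{-\kappa(L-2R)}$. So $K=((2R+1)M+1)e^{2\kappa R}$ suffices. If $|y|>L+R$, both sides vanish. ∎

**Lemma 2.** *Consider a rooted tree with $N_d<\infty$ nodes at depth $d$, and numbers $\epsilon_d>0$. Suppose that each node $v$, of depth $|v|$, carries functions $f_v$ and $a_v$ with*
$$0\le a_v\le1,\qquad f_v\ge a_v-\epsilon_{|v|}\sum_{w\text{ child of }v}a_w .$$
*Put $\theta_d=\epsilon_0\cdots\epsilon_{d-1}$. If $\theta_dN_d\to0$ and $\sum_v\theta_{|v|}f_v$ converges absolutely, then this sum is at least $a_{\rm root}$.*

*Proof.* The sum over depths less than $d$ telescopes to at least $a_{\rm root}-\theta_dN_d$. ∎

**Lemma 3.** *Under Assumption 1, put $\beta=\gamma^{2\ell}$ and $\nu_n=\mathbb P_\pi(s_{2\ell n}=o,\ Z_{2\ell n}\in\cdot)$. There is an interval $I$ of positive length with the following property. For every $\delta>0$ there are $n_0$ and $A$ such that $\nu_n(J)\ge e^{-An^2}$ for all $n\ge n_0$ and all closed intervals $J\subset I$ of length $\delta\beta^n$.*

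Lemma 3 is proved in Section B.1. By Proposition 1, it remains to show that a policy $\pi$ that is not $k$-moment optimal is strictly dominated.

**Step 1: a margin with positive integral.** Some policy $\sigma$ agrees with $\pi$ in $M_1,\dots,M_{j-1}$ and has a larger $M_j$, for some $j\le k$. Since $\succeq_j$ implies $\succeq_k$, we may take $k=j$. By (2) in orders $k-1$ and $k$, the margin $G=G_\sigma$ vanishes outside $[0,H]$ and has positive integral. Its total variation $\mathrm{TV}(G)$ is finite.

Put $g(y)=\inf_{0\le z\le1}G(\delta(y-z))$. Then $\delta\sum_ig(y-i)$ is a lower Darboux sum of $G$, so it is at least $\int G-\delta\,\mathrm{TV}(G)$. Fix $\delta$ small enough that Lemma 1 applies, with constants $R,\kappa,K$. Take $I,n_0,A$ from Lemma 3.

**Step 2: one switch.** Let $h_n=\delta\beta^n$ with $n\ge n_0$. Let $x$ be such that the intervals $J_i=x+h_n[i,i+1]$, for $|i|\le n^2$, lie in $I$. Define
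$$\psi_{n,x}=\sum_{|i|\le n^2}e^{1-\kappa|i|}\,\nu_n(\cdot\mid J_i),\qquad f_{n,x}(\eta)=\int G\Big(\frac{\eta-c}{\beta^n}\Big)\psi_{n,x}(dc).$$
Lemma 3 gives $\psi_{n,x}\le2e^{1+An^2}\nu_n$. Hence $(2e^{1+An^2})^{-1}d\psi_{n,x}/d\nu_n$ is a valid probability of switching to $\sigma$ at time $2\ell n$ in state $o$. By (1), this policy has margin $f_{n,x}/w_n$, where $w_n=2e^{1+An^2}\beta^{-n(k-1)}$.

For $c\in J_i$, the integrand is at least $g((\eta-x)/h_n-i)$. Lemma 1 therefore gives
$$f_{n,x}(\eta)\ge\mathbf 1\{|\eta-x|\le h_n\}-eKe^{-\kappa n^2}\,\mathbf 1\{|\eta-x|\le(n^2+R)h_n\}.\tag{3}$$

**Step 3: covering the violations.** Choose $n_1\ge n_0$ with $\sum_{n\ge n_1}(n^2+R)h_n<|I|/2$. Build a tree with root $(n_1,x_1)$, where $x_1$ is the midpoint of $I$. The children of $(n,x)$ are $O(n^2)$ nodes $(n+1,x')$. Their centers lie in the second interval of (3), and their $h_{n+1}$-neighborhoods cover it. By the choice of $n_1$, Step 2 applies at every node.

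Inequality (3) is the hypothesis of Lemma 2 with $a_{n,x}=\mathbf 1\{|\cdot-x|\le h_n\}$. At depth $d=n-n_1$,
$$\theta_dN_d\le\exp\big(-\kappa n^3/3+O(n^2)\big).$$
Thus $W=\sum_{v=(n,x)}\theta_{|v|}w_n$ is finite. Draw $v$ with probability $\theta_{|v|}w_n/W$ and run its policy. By Lemma 2, the resulting margin is at least $a_{\rm root}/W$. It is nonnegative everywhere and positive on an interval. ∎

### B.1 Proof of Lemma 3

Put $\lambda=\gamma^\ell$. By the Markov property, $\nu_n$ is at least the image of $\nu^{\otimes2n}$ under $(z_i)\mapsto\sum_{i<2n}\lambda^iz_i$.

**Case (a).** The measure $\nu$ is bounded below by a nonzero measure with bounded density. The measure induced by $z_0+\lambda z_1$ is therefore bounded below by one with a nonzero continuous density. That density is at least some $c>0$ on an interval $[x_0-3w,x_0+3w]$.

Take $a$ in the support of $\nu$, and let $p>0$ be the mass within $(1-\lambda)w$ of $a$. If all $z_i$ with $i\ge2$ lie there and $n$ is large, their weighted sum is within $2w$ of $\bar a=a\lambda^2/(1-\lambda)$. Hence $\nu_n(J)\ge cp^{2n}|J|$ for $J\subset I=x_0+\bar a+[-w,w]$.

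**Case (b).** We use the following theorem of Feng (2016): *if $1<q<2$ is not a Pisot number, the values at $q$ of polynomials with coefficients in $\{-1,0,1\}$ are dense in $\mathbb R$.* We take $q=1/\beta$. The splitting into even and odd powers below follows Erdős and Komornik (1998) and Akiyama and Komornik (2013).

Let $B_n=\{\sum_{i<n}d_i\beta^i:d_i\in\{0,1\}\}$. We claim that for each $\epsilon>0$ and all large $n$, every $x\in[1,2]$ is within $\epsilon\beta^n$ of
$$B_n+\lambda B_n=\Big\{\sum_{i<2n}d_i\lambda^i:d_i\in\{0,1\}\Big\}.$$

Put $M=1/(1-\beta)>2$. Since $\beta>1/2$, the greedy expansion gives for each $x'\in[0,M]$ some $b\in B_n$ with $0\le x'-b\le M\beta^n$.

Multiplying a dense set by a power of $q$ leaves it dense. We can therefore choose $N\ge2M/\epsilon$ polynomials $P_i$ with coefficients in $\{-1,0,1\}$, disjoint sets of exponents, and $P_i(q)\in(\lambda\epsilon/2,\lambda\epsilon)$. Split them by sign as $P_i=P_i^+-P_i^-$, and put
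$$y_j=\sum_{i\le j}P_i^+(q)+\sum_{i>j}P_i^-(q),\qquad0\le j\le N.$$
Each $y_j$ is the value of a polynomial with coefficients in $\{0,1\}$. So $\beta^ny_j/\lambda\in\lambda B_n$ for large $n$. These points have gaps below $\epsilon\beta^n$ and span at least $M\beta^n$. Applying the greedy expansion to $x'=x-\beta^ny_0/\lambda$ proves the claim.

By differentiation of measures, $\liminf_{r\downarrow0}\nu([a-r,a+r])/r>0$ for $\nu$-almost every $a$. There are thus two points $a<a+\Delta$ whose $r$-neighborhoods have mass at least $cr$ for all $r\le1$. Take $I=a/(1-\lambda)+\Delta[5/4,7/4]$.

By the claim, for large $n$ the midpoint of $J$ is within $\delta\beta^n/4$ of some $\sum_{i<2n}\lambda^i(a+\Delta d_i)$. If each $z_i$ is within $r=(1-\lambda)\delta\beta^n/4$ of $a+\Delta d_i$, the weighted sum lies in $J$. Hence $\nu_n(J)\ge(cr)^{2n}\ge e^{-An^2}$. ∎

## C Proof of Theorem 2

Here $k=1$ and $X(s)=X_\pi(s)$. We prove the theorem for all initial states at once, keeping $o$ as a reference state. Constants $c,C>0$ depend only on $P$ and $\pi$. Since $\sigma=\pi$ works for bounded $H$, we may take $\gamma$ as close to $1$ as needed after fixing the constants.

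We construct two policies. One has a positive margin and usually returns to $\pi$ quickly. The other has a constant probability of acting optimally forever, but its margin may be negative. A mixture of the two dominates $\pi$, and restarting it gives the theorem.

**Preliminaries.** Fix $\ell$ and $\alpha>0$ such that $\pi$ moves between any two states in exactly $\ell$ steps with probability at least $\alpha$. Mean hitting times are then at most $\ell/\alpha$. Following $\pi$ until a given state is hit shows that $|V^\star(s)-V^\star(s')|\le\ell/\alpha$. Hence the regret can be written as
$$V^\star(s)-\mathbb EX_\sigma(s)=\mathbb E_\sigma\sum_t\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big),\qquad0\le V^\star-Q^\star\le C,\tag{4}$$
where $Q^\star$ is the optimal action value.

We use two standard facts (Puterman, 1994, Chapters 8 and 10). One stationary policy $\pi^\star$ is optimal for all $\gamma$ near $1$. The value of any fixed stationary policy is $H$ times its average reward, plus $O(1)$.

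It follows that $\pi^\star$ has the same average reward $\bar r^\star$ from every state, and that $S_t/t\to\bar r^\star$ almost surely under $\pi^\star$. Let $\bar r$ be the average reward of $\pi$. If $\bar r=\bar r^\star$, take $\sigma=\pi$. From now on, $\bar r<\bar r^\star$.

Lemmas 4–6 below are proved in Sections C.1–C.3.

**Lemma 4.** *There is an integer $B$, independent of $\gamma$, such that $X(s')+B\succeq_1X(s)$ for all $s,s'$. Equivalently, the quantile coupling satisfies $|X(s)-X(s')|\le B$.*

**Lemma 5.** *For every integer $L\ge1$, there are $n_L\in[L,CL^2]$, $x_L\in[0,n_L]$ and $p_L\ge cL^{-3}$, independent of $\gamma$, with the following property. From $n_L$ steps of $\pi$ and private randomness, one can generate a label $U\in\{-L,\dots,L\}\cup\{\bot\}$ such that, for every initial state and every $|i|\le L$:*

- *$\mathbb P(U=i)=p_L$;*
- *on $\{U=i\}$, we have $s_{n_L}=o$ and $|S_{n_L}-x_L-i|\le2\ell+1$.*

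**Blocks.** We call these steps an *$L$-block*. Its label is independent of the earlier history. After any label other than $\bot$, the process restarts from $o$.

Put $D=4\ell+4$. Suppose that a block with label $i$ has ended by a time $t$ with $t^2(1-\gamma)\le1/2$, and put $h=\gamma^t\ge1/2$. Its contribution to the return is then
$$x_L+h(i+z)\quad\text{for an observable }z\text{ with }|z|\le D.\tag{5}$$
Indeed, discounting changes its reward by at most $1/2$, and $|i|(1-h)\le1/2$.

**Bursts.** A *burst* plays $\pi^\star$ for $m$ steps and then returns to $\pi$. Let $G_s$ be its margin from $s$. Put $D'=D+1$ and, for trajectories started at $s$,
$$g_s(y)=\mathbb P_\pi(Z_m+B+D'\le y)-\mathbb P_{\pi^\star}(Z_m-B-D'\le y).$$
By Lemma 4, the return after time $m$ can be replaced by an independent copy of $X(s)$, with an error of at most $B$. Therefore
$$G_s(y-z)\ge\mathbb E\,g_s\big(y-\gamma^mX(s)\big)\qquad\text{for all }y\text{ and }|z|\le D'.\tag{6}$$
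Counting integers gives
$$\sum_ig_s(y-i)\ge\mathbb E_{\pi^\star}Z_m-\mathbb E_\pi Z_m-2B-2D'-1 .$$
Since $\bar r^\star>\bar r$, we can fix $m$ so that this is at least $2$ for every $s$ and every $\gamma$ near $1$. Lemma 1 then applies to each $g_s$ with $M=1$ and $R=m+B+3D+2$. The resulting $\kappa,K$ do not depend on $\gamma$. Note also that $|\gamma^mX(s)-X(s)|\le m$.

The next lemma is a version of the construction in Appendix B with constants independent of $\gamma$. In it, $i+z$ stands for a reward already collected.

**Lemma 6.** *There are constants $L_\star\in\mathbb N$ and $c>0$ with the following property. For each initial state $s$, there are functions $\Lambda_i$ and policies $\sigma_{i,z}$, for integers $|i|\le L_\star$ and reals $|z|\le D$, such that for all $y$,*
$$G_{\sigma_{i,z}}(y-i-z)\ge\Lambda_i(y),\qquad\sum_{|i|\le L_\star}\Lambda_i(y)\ge c\,\mathbb P(|y-X(s)|\le1).$$
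*The policies depend measurably on $z$.*

**Step 1: an insured run.** From $o$, play $\pi^\star$ while simulating an independent trajectory of $\pi$ with rewards $\tilde r_t$. Since $\bar r^\star>\bar r$, there is a constant $\Gamma_0\ge0$ such that, with probability at least $1/2$, the sums $\sum_{i<t}(r_i-\tilde r_i)$ never fall below $-\Gamma_0$. At the first time $\tau$ that they do, return to $\pi$.

By summation by parts, $\sum_{i<\tau}\gamma^i(r_i-\tilde r_i)$ is a convex combination of the undiscounted partial sums up to $\tau$. It is therefore at least $-\Gamma_0-1$, also when $\tau=\infty$. Couple the two continuations at $\tau$ by Lemma 4. The return of this *insured run* then satisfies
$$X_{\rm ins}+\Gamma\succeq_1X(o),\qquad\Gamma=\Gamma_0+1+B.\tag{7}$$

**Step 2: a policy with positive margin.** Let $L_0\ge2R+L_\star+\Gamma$ be a constant to be chosen. Put
$$J=\lceil\log^2H\rceil,\qquad L_j=\lceil L_0+2\kappa^{-1}\log(j+1)\rceil,\qquad w_j=\frac1{j(j+1)}.$$
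Run $J$ consecutive rounds. Round $j$ is a $3L_j$-block that has label $U_j$ and ends at time $t_j$. Write $q_j=p_{3L_j}$. Since $t_J$ is polylogarithmic in $H$, (5) applies up to time $t_J$. Define
$$\psi_j=\tfrac12e^{-\kappa|U_j|}\mathbf 1\{|U_j|\le L_j\},\qquad I_j=\mathbf 1\{|U_j|\le2L_j\},\qquad b_j=\prod_{l\le j}(1-\psi_l),$$
with $\psi_j=I_j=0$ if $U_j=\bot$.

The policy $\sigma^+$ follows $\pi$, with two exceptions.

- At the end of round $j$, with probability $\psi_j$, it performs a burst and abandons the remaining rounds.
- If there was no burst, then at time $t_J$ it draws $j\ge1$ with probability $w_j$, and draws $i'$ uniformly from $\{-L_\star,\dots,L_\star\}$. Suppose that $j\le J$, $U_j\ne\bot$ and $|U_j-i'|\le2L_j+3D+2$. It then starts $\sigma_{i',z}$ with probability $1/(2(1-\psi_j))$. Here $z$ is given by (5) for round $j$ and $t=t_J$.

**Step 3: bounding the margin.** Fix an initial state and a threshold $\eta$. Expectations refer to a trajectory that follows $\pi$ forever and generates the labels. Let $X$ be its return, and put $\chi=\mathbf 1\{|\eta-X|\le D+1\}$. The constants in this step do not depend on $L_0$.

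Fix a round $j$ and a time $t\in\{t_j,t_J\}$, and put $h=\gamma^t$. Let $\mathcal O$ consist of the trajectory and labels before round $j$, together with those from $t_j$ to $t$. Let $X'$ be the return from time $t$ on. Given $U_j=i\ne\bot$, the law of $(\mathcal O,X')$ does not depend on $i$. Write $\mathbb P'$ and $\mathbb E'$ for this law.

On $\{U_j=i\}$, (5) gives $Z_t=Y+h(i+z)$, where $Y$ is a function of $\mathcal O$. Put $v=(\eta-Y)/h$ and $y=v-X'$. Then $\eta-X=h(y-i-z)$, so
$$\mathbf 1\{|y-i|\le1\}\le\chi\le\mathbf 1\{|y-i|\le3D+2\}.\tag{8}$$
Summing the lower bound over $|i|\le2L_j$ gives
$$\mathbb E[I_j\chi]\ge q_j\,\mathbb P'(|y|\le2L_j).\tag{9}$$

*The burst after round $j$.* Take $t=t_j$ and $y'=v-\gamma^mX'$, so that $|y-y'|\le m$. By (1), (6) and Lemma 1, this burst contributes to the margin at least
$$\frac{q_j}2\,\mathbb E'\Big[b_{j-1}\big(e^{-\kappa|y'|}-Ke^{-\kappa L_j}\big)\mathbf 1\{|y'|\le L_j+R\}\Big].$$
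By (8), $\chi=1$ implies $|y'-i|\le R$. Consequently,
$$\mathbb E[b_{j-1}\psi_j\chi]\le(2R+1)e^{R}\,\frac{q_j}2\,\mathbb E'\big[b_{j-1}e^{-\kappa|y'|}\mathbf 1\{|y'|\le L_j+R\}\big].$$
For the negative term, $|y'|\le L_j+R$ implies $|y|\le2L_j$, and $e^{-\kappa L_j}\le e^{-\kappa L_0}w_j$. By (9), the contribution is therefore at least
$$c\,\mathbb E[b_{j-1}\psi_j\chi]-Ke^{-\kappa L_0}w_j\,\mathbb E[I_j\chi].\tag{10}$$

*The final switch with index $j$.* Take $t=t_J$. Given the labels, the probability of having no burst and passing the last randomization is
$$\tilde b=\tfrac12\prod_{l\le J,\ l\ne j}(1-\psi_l)\ge b_J/2 .$$
This is a function of $\mathcal O$. Write $U_j=x+i'$. Each pair with $|x|\le2L_j+3D+2$ and $|i'|\le L_\star$ gives a possible label. By Lemma 6, its conditional margin is at least $\Lambda_{i'}(v-x)$. Summing over $i'$ and $x$, the contribution is at least
$$\frac{w_jq_j}{2L_\star+1}\,\mathbb E'\Big[\tilde b\sum_{x,i'}\Lambda_{i'}(v-x)\Big]\ge c\,w_jq_j\,\mathbb E'\big[\tilde b\,\mathbf 1\{|y|\le2L_j+3D+2\}\big].$$
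The upper bound in (8) gives
$$\mathbb E[\tilde bI_j\chi]\le(6D+5)\,q_j\,\mathbb E'\big[\tilde b\,\mathbf 1\{|y|\le2L_j+3D+2\}\big].$$
So this contribution is at least
$$c\,w_j\,\mathbb E[b_JI_j\chi].\tag{11}$$

*The total.* Let $c_1\le1$ be a common constant for (10) and (11), and put $\Sigma=\sum_{j\le J}w_jI_j\le1$. We have $\sum_{j\le J}b_{j-1}\psi_j=1-b_J$ and $1-b_J+b_J\Sigma\ge\Sigma$. Choose $L_0$ with $Ke^{-\kappa L_0}\le c_1/2$. Adding all contributions gives
$$G_{\sigma^+}(\eta)\ge\big(c_1-Ke^{-\kappa L_0}\big)\mathbb E[\Sigma\chi]\ge\frac{c_1}4\,\mathbb E[I_1\chi].\tag{12}$$

**Step 4: paying for the insurance.** Let $\sigma^-$ play round $1$, start the insured run if $U_1=0$, and otherwise continue with $\pi$. By (7) and (9),
$$-G_{\sigma^-}(\eta)\le\mathbb P(U_1=0,\ \eta<X\le\eta+\Gamma)\le q_1\mathbb P'(|y|\le2\Gamma+D)\le\mathbb E[I_1\chi].$$
Choose $\sigma^-$ with probability $\theta=c_1/8$, and $\sigma^+$ otherwise. By (12), this mixture has a nonnegative margin at every $\eta$, from every initial state.

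**Step 5: restarting.** Define
$$\rho=\max_s\ \inf\{V^\star(s)-\mathbb EX_\sigma(s):X_\sigma(s)\succeq_1X(s)\}\le H .$$
For each $s$, choose a dominating policy $\sigma_s$ with regret at most $\rho+1$.

The mixture of Step 4 returns permanently to $\pi$ at each of the following times:

- the end of a burst started during the rounds of $\sigma^+$;
- the end of round $1$ of $\sigma^-$, if $U_1\ne0$;
- the time $\tau$ of the insured run.

At these times, start $\sigma_s$ from the current state $s$ instead. By (1), dominance is preserved. With probability at least $\theta q_1/2$, no such restart occurs.

It remains to bound the regret before a restart. Steps of $\pi^\star$ have none. The labels are independent and $\mathbb E\psi_j\ge q_j/2\ge c/\log^3(j+1)$, so $\mathbb Eb_j\le Ce^{-\sqrt j}$. The expected discounted number of other steps is therefore at most
$$t_1+\sum_{j\le J}(t_j-t_{j-1})\,\mathbb Eb_{j-1}+H\,\mathbb Eb_J\le C .$$
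Here we used $t_j-t_{j-1}\le C\log^2(j+1)$ and $J\ge\log^2H$. By (4),
$$\rho\le C+(1-\theta q_1/2)(\rho+1).$$
Hence $\rho\le2(C+1)/(\theta q_1)$, which does not depend on $\gamma$. The policies $\sigma_s$ prove the theorem. ∎

### C.1 Proof of Lemma 4

Let $\mu_s$ and $F_s$ be the law and distribution function of $X(s)$. Along a trajectory, put $X^{(t)}=\sum_i\gamma^ir_{t+i}$. Then
$$X^{(t)}-X^{(t+1)}=r_t-(1-\gamma)X^{(t+1)}\in[-1,1].$$
Let $\omega(x)=\max_u\mu_u[x-1,x+1]$. Moving to the maximizing state in $\ell$ steps shows that $\mu_u[x-\ell-1,x+\ell+1]\ge\alpha\,\omega(x)$ for every state $u$.

Start at $s'$ and let $\tau$ be the hitting time of $s$. If exactly one of $X^{(0)}$ and $X^{(\tau)}$ is at most $x$, then $|X^{(t)}-x|\le1$ for some $t<\tau$. By the Markov property, with $N=\lceil\ell/\alpha^2\rceil$,
$$|F_{s'}(x)-F_s(x)|\le\omega(x)\,\mathbb E\tau\le N\min_u\mu_u[x-\ell-1,x+\ell+1].\tag{13}$$

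Put $A=N(2\ell+3)$, and suppose that $F_{s'}(x_0)>F_s(x_0+2A)$ for some $x_0$. Let
$$a=\mu_{s'}(x_0,x_0+A],\qquad b=\mu_s(x_0+A,x_0+2A].$$
By monotonicity, $F_{s'}-F_s>b$ on the first of these intervals, and $F_{s'}-F_s>a$ on the second.

The first interval contains $N$ disjoint closed intervals of length $2\ell+2$. One of them has $\mu_{s'}$-mass at most $a/N$. At its midpoint, (13) gives $b<a$. The same argument on the second interval, with $\mu_s$, gives $a<b$. This contradiction proves the lemma with $B=2A$. ∎

### C.2 Proof of Lemma 5

The chain $(s_t,r_t,s_{t+1})$ is uniformly ergodic. By the Markov chain central limit theorem (Meyn and Tweedie, 2009, Theorem 17.0.1) and Assumption 2, $(S_n-n\bar r)/\sqrt n$ has a nondegenerate centered normal limit from every state. So there is $n\le CL^2$ such that, from every state, the events $S_n\le n\bar r-L$ and $S_n\ge n\bar r+L$ each have probability at least $1/10$. Necessarily $n\ge2L$.

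Start the chain in its stationary distribution. The window sums $S_{t+n}-S_t$, for $0\le t\le n$, change by at most $1$ per step. With probability at least $1/100$, they cross from $n\bar r-L$ to $n\bar r+L$. They all have the same law, so
$$\mathbb P(|S_n-n\bar r-i|\le1)\ge\frac1{100(n+1)}\qquad\text{for every }|i|\le L .$$
For each $i$, the same bound holds from some single state. Prepend $\ell$ steps to reach that state, and append $\ell$ steps to reach $o$. With $n_L=n+2\ell$ and $x_L=n\bar r$, the event
$$E_i=\{s_{n_L}=o,\ |S_{n_L}-x_L-i|\le2\ell+1\}$$
has probability at least $p'=\alpha^2/(100(n+1))$ from every initial state $s$.

Draw $i$ uniformly. If $E_i$ occurs, output $i$ with probability $p'/\mathbb P_s(E_i)$. In all other cases output $\bot$. This gives $p_L=p'/(2L+1)$. ∎

### C.3 Proof of Lemma 6

Let $n,\bar x,p$ be the parameters of a $4D'$-block. Choose $T>n$ with $\lambda=\gamma^T\in[1/4,1/2]$. Divide time into periods $l=0,1,\dots$ of length $T$. Each consists of $T-n$ free steps of $\pi$, followed by one such block. Apply (5) with time measured from the start of the block. It shows that a block with label $u$ in period $l$ contributes
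$$\lambda^l\gamma^{T-n}\bar x+\lambda^{l+1}(u+z_l),\qquad|z_l|\le D.$$
Write $s_{[0]}=s$ and $s_{[l]}=o$ for $l\ge1$.

**Step 1: bursting near a target.** Fix a depth $j\ge0$ and a target $\xi\in\mathbb R$. Let $i=\lfloor\xi\rfloor$ and $|z|\le D$. Start with the residual $\varrho=\xi-i-z$, so that $|\varrho|\le D'$.

Suppose that $|\varrho|\le D'\lambda^l$ before period $l$. Call the period successful if its label is $u=\lfloor\varrho/\lambda^{l+1}\rfloor$, which lies in $[-4D',4D']$. In that case subtract $\lambda^{l+1}(u+z_l)$ from $\varrho$. This leaves $|\varrho|\le D'\lambda^{l+1}$. If the first $j$ periods succeed, perform a burst at time $jT$. Otherwise follow $\pi$ forever.

Each block succeeds with probability $p$, whatever precedes it. So the burst occurs with probability $p^j$. Given that it occurs, the free segments are independent trajectories of $\pi$ from the states $s_{[l]}$. Let $Z^{(l)}$ be the discounted rewards of such independent segments, and put
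$$Y_j=\sum_{l<j}\lambda^l\big(Z^{(l)}+\gamma^{T-n}\bar x\big).$$
On success, $i+z+Z_{jT}=\xi+Y_j-\varrho$. By (1) and (6), the margin of this policy at $y-i-z$ is at least $p^j\phi_{j,\xi}(y)$, where
$$\phi_{j,\xi}(y)=\mathbb E\,g_{s_{[j]}}\Big(\frac{y-\xi-Y_j}{\lambda^j}-\gamma^mX(s_{[j]})\Big)$$
and $X(s_{[j]})$ is independent of $Y_j$. This bound does not depend on $z$.

**Step 2: comparing consecutive depths.** Put $W_j=Y_j+\lambda^jX(s_{[j]})$, so that $W_0=X(s)$. The return $X(s_{[j]})$ is the sum of three terms: the reward of a free segment, a number in $[0,n]$, and $\lambda$ times the return from time $T$. By Lemma 4, this last return can be coupled within $B$ to a copy of $X(o)$ that is independent of the first $T$ steps. Hence there is a coupling with
$$|W_j-W_{j+1}|\le(n+B)\lambda^j.\tag{14}$$

For an integer $L$ to be chosen, put $L'=L+R+m+n+B$ and $\epsilon=e^{m+1}Ke^{-\kappa L}$. Define
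$$a_{j,x}(y)=\mathbb P(|y-x-W_j|\le\lambda^j),\qquad f_{j,x}=e^{m+1}\sum_{|u|\le L}e^{-\kappa|u|}\phi_{j,\,x+u\lambda^j}.$$
Apply Lemma 1 inside the expectation, at the point $(y-x-Y_j)/\lambda^j-\gamma^mX(s_{[j]})$. This point is within $m$ of $(y-x-W_j)/\lambda^j$. Together with (14), we obtain
$$f_{j,x}(y)\ge a_{j,x}(y)-\epsilon\,\mathbb P(|y-x-W_{j+1}|\le L'\lambda^j)\ge a_{j,x}(y)-\epsilon\sum_{x'}a_{j+1,x'}(y).$$
The last sum is over $4L'$ centers within $L'\lambda^j$ of $x$, whose $\lambda^{j+1}$-neighborhoods cover that range.

**Step 3: summing.** Fix $L$ with $4L'\epsilon\le p/2$. Use these centers to build a tree with root $(0,0)$. All centers lie in $[-2L',2L']$. All targets therefore lie in $[-L_\star,L_\star]$, where $L_\star=3L'$. Lemma 2 gives
$$\sum_{(j,x)}\epsilon^jf_{j,x}(y)\ge\mathbb P(|y-X(s)|\le1).$$
The left side is a nonnegative combination of the functions $p^j\phi_{j,\xi}$, with total weight
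$$W\le e^{m+1}(2L+1)\sum_{j\ge0}(4L'\epsilon/p)^j\le2e^{m+1}(2L+1).$$

Let $\sigma_{i,z}$ draw $(j,\xi)$ according to the normalized weights. It runs the policy of Step 1 if $\lfloor\xi\rfloor=i$, and follows $\pi$ otherwise. Let $\Lambda_i$ be the part of the normalized combination with $\lfloor\xi\rfloor=i$. Both claims follow, with $c=1/(2e^{m+1}(2L+1))$. ∎

## D Proof of Proposition 2

It is undecidable whether a rational probabilistic automaton accepts some word $w$ with probability $\mathrm{acc}(w)>1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010). Let the alphabet be $\{1,\dots,d\}$. By treating the empty word separately, we may assume that it is accepted with probability $0$.

Let $N\sim\mathrm{Bin}(k,1/2)$. Let $\mathsf{Bad}$ and $\mathsf{Good}$ be the laws of $N/k$ given that $N$ is even and odd, respectively. Then $\Phi=F^k_{\mathsf{Bad}}-F^k_{\mathsf{Good}}$ is a positive multiple of the B-spline with knots $0,1/k,\dots,1$. It is nonnegative, positive on $(0,1)$, and zero outside $[0,1]$.

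**The MDP.** Choose $\ell$ with $\lambda=\gamma^\ell<1/(2k(d+1))$. Rewards are paid once every $\ell$ steps, which we call a tick. An episode starts at $o$, where the agent makes its only decision, $\mathsf a$ or $\mathsf b$.

Each tick draws a uniform $j\in\{0,\dots,d\}$ and pays $j/(d+1)$. A symbol $j\ge1$ is fed to a simulated run of the automaton, and $j=0$ ends the word. One further tick pays a lottery and returns to $o$. Under $\mathsf a$, the lottery is an equal mixture of $\mathsf{Bad}$ and $\mathsf{Good}$. Under $\mathsf b$, it is $\mathsf{Bad}$ if the run accepts and $\mathsf{Good}$ otherwise.

Let $\pi$ always choose $\mathsf a$. The empty word gives loops of equal length with different rewards.

**The margin.** For a sequence $u$ of $n$ tick rewards with discounted sum $x_u$, put $J_u=x_u+\lambda^n[0,2]$. All rewards are multiples of $1/(k(d+1))$. These intervals are therefore nested along prefixes and disjoint otherwise.

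Replace $\pi$ by $\sigma$ one episode at a time. For all but countably many $\eta$, this gives
$$G_\sigma(\eta)=\sum_u\beta_u\Big(\frac12-\mathrm{acc}(w_u)\Big)\lambda^{n(k-1)}\,\mathbb E\,\Phi\Big(\frac{\eta-x_u}{\lambda^n}-\lambda X_\pi\Big).$$
Here $u$ ranges over sequences that end with the end of a word $w_u$, and $n=|u|$. The coefficient $\beta_u$ is the probability that $\sigma$ generates $u$ and chooses $\mathsf b$ in its last episode. The term for $u$ vanishes outside $J_u$.

If $\mathrm{acc}(w)\le1/2$ for all $w$, then always choosing $\mathsf b$ strictly dominates $\pi$.

Otherwise, let $\sigma$ be any policy that chooses $\mathsf b$ with positive probability, and consider the first episode in which it may do so. Some $u$ ending in that episode has $\beta_u>0$ and $\mathrm{acc}(w_u)>1/2$. Its term is negative on $x_u+\lambda^n(2\lambda,1/k)$. On that interval, the terms of its extensions and of incomparable sequences vanish. Its proper prefixes have zero coefficients. So $\sigma$ does not dominate $\pi$.

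Thus $\pi$ is $k$-non-dominated if and only if some word has $\mathrm{acc}(w)>1/2$. ∎
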